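\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Distributed Stochastic Optimization of Arbitrary Lipschitz Functions: A Sharp Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz function is differentiable almost everywhere, and noisy iterates never visit the exceptional set. Even so, convergence theorems for the stochastic subgradient method assume more, such as weak convexity, definability or a chain rule. This paper determines when Gaussian gradient noise can replace these assumptions.

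On any fixed connected network, with standard diminishing stepsizes, bounded runs of the method have a Clarke critical limit point on every Lipschitz problem \emph{if and only if the noise variance tends to infinity}. With stepsize $1/k$ and noise level $\log k$, the objective converges and all limit points are critical, almost surely. For every finite variance, we construct an everywhere differentiable problem on which, with positive probability, no limit point is critical. This happens already for one agent. For two or more agents, the sum of the losses can be smooth and strictly convex. We also prove a finite-time bound for the unmodified method.
\end{abstract}

\section{Introduction}

A group of $n$ agents, each of which communicates only with its neighbors in a graph, seeks to solve
\begin{equation}\label{eq:P}
\min_{\theta\in\R^m} F(\theta):=\frac1n\sum_{i=1}^n f_i(\theta).
\end{equation}
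The loss $f_i$ is private to agent $i$ and is Lipschitz continuous, with no further structure. In the decentralized stochastic subgradient method, each agent averages the iterates of its neighbors and takes a step along a noisy gradient of its own loss. For $n=1$ this is stochastic gradient descent (SGD). The method is widely used to train nonsmooth models on distributed data.

Kungurtsev~\cite{K} posed~\eqref{eq:P} for locally Lipschitz losses, and analyzed the method when $F$ is subdifferentially regular and each $f_i$ is a maximum of smooth functions. That analysis appeals to an observation which needs neither hypothesis: the points of nondifferentiability form a null set, and noise keeps the iterates off it. At the remaining points the gradient exists and the sum rule holds. We ask whether this is enough. \emph{Does noise alone make the method converge on arbitrary Lipschitz losses?}

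\subsection{Related works}

The standard analysis compares the iterates with a differential inclusion~\cite{BHS}. It needs a chain rule along curves and a Sard condition, both of which hold for definable functions~\cite{DDKL,BP}. Bianchi, Hachem and Schechtman~\cite{BHSc} work with almost-everywhere gradients, as we do, but their long-run theorem also assumes the chain rule. Over networks, convergence is known for weakly convex losses~\cite{CGS} and under chain and sum rules~\cite{SMPK}. Zhang, Xiao and Liu~\cite{ZXL} drop the sum rule and obtain zeros of a conservative field, which need not be critical for $F$.

On the negative side, Daniilidis and Drusvyatskiy~\cite{DD} construct Lipschitz functions on which suitably chosen subgradient sequences fail, and R\'ios-Zertuche~\cite{RZ} finds pathologies that persist under the chain rule. These examples are noiseless. The stochastic example of Li~\cite{Li} converges to a point that is critical but not minimizing.

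General Lipschitz functions can be handled by changing the algorithm. One can smooth the function by perturbing the query points~\cite{ENW}, or use normalized or clipped momentum~\cite{ZLJSJ,CMO}. The latter approach finds $(\delta,\epsilon)$-Goldstein stationary points in $O(\delta^{-1}\epsilon^{-3})$ queries, which is optimal~\cite{Ko}, and it has decentralized versions~\cite{SS,CCGL,Wan}. These results do not apply to the plain method.

Gradient noise of growing variance is familiar from annealing of smooth functions~\cite{GM,SKPM}. Our convergence proof uses the free energy of~\cite{JKO}, in the way it is used for Langevin algorithms with H\"older or Lipschitz gradients in~\cite{VW,BCESZ}. We replace continuity of the gradient by an entropy estimate for the reversed process, an idea that goes back to F\"ollmer~\cite{Fo}. Euler schemes with measurable drift are studied, at fixed noise and on a fixed horizon, in~\cite{BJ}. Our counterexample is built on the ratchet effect of B\"uttiker and Landauer~\cite{Bu,La}.

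\subsection{Contributions}

Let $G$ be the Lipschitz constant and $\sigma_k$ the standard deviation of the Gaussian noise at iteration $k$.
\begin{enumerate}
\item We prove a descent inequality for arbitrary Lipschitz losses (Theorem~\ref{th:descent}). It gives a finite-time Goldstein guarantee with an error floor $O(G^2/\sigma)$ that does not depend on the dimension.
\item If $\sigma_k\to\infty$, however slowly, bounded runs have a critical limit point. Under two summability conditions, the objective converges and \emph{every} limit point is critical (Theorem~\ref{th:limit}). No chain rule, sum rule or Sard condition is used.
\item If $\sigma_k$ has a finite limit, the method can fail on every network, including a single agent (Theorem~\ref{th:fail}). One instance defeats all the stepsize sequences considered. For $n\ge2$ its objective $F$ can be smooth and strictly convex, so the structural hypothesis on the $f_i$ in~\cite{K} cannot be replaced by regularity of $F$.
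\item The floor $G^2/\sigma$ is attained for every nonsymmetric weight matrix (Theorem~\ref{th:floor}).
\end{enumerate}
To our knowledge, the first three results are new even for $n=1$.

\section{Assumptions and Preliminaries}

\subsection{System model}

The Clarke subdifferential $\partial F(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. A point is \emph{critical} if $0\in\partial F(\theta)$. The Goldstein subdifferential and its residual are
\[
\partial_\delta F(\theta)=\mathrm{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial F(\theta'),\qquad r_\delta(\theta)=\mathrm{dist}(0,\partial_\delta F(\theta)).
\]
If $\theta$ is not critical, upper semicontinuity of $\partial F$ gives a $\delta>0$ such that $r_\delta$ is bounded away from zero near $\theta$.

Let $\Pi=I-\one\one^T/n$. Matrices of order $n$ act blockwise on stacked vectors $x=(x_1,\dots,x_n)$, and $\bar x=\frac1n\sum_i x_i$.

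\begin{assumption}\label{as:W}
The matrix $W=(w_{ij})$ is doubly stochastic, and $w_{ij}=0$ unless $i=j$ or $i$ and $j$ are neighbors. Moreover $\|W\Pi\|\le\beta$ for some $\beta\in[1/2,1)$.
\end{assumption}

We allow $n=1$ and do not require $W$ to be symmetric. Agent $i$ holds the iterate $x_i^k$, and $\cF_k$ denotes the history up to the computation of $x^k$.

\begin{assumption}\label{as:f}
Each $f_i$ is $G$-Lipschitz, and $\inf F>-\infty$. The oracle of agent $i$ returns $y_i^k$ with
\[
\|y_i^k\|\le G,\qquad \E[y_i^k\mid\cF_k]=g_i(x_i^k),
\]
where $g_i$ is a Borel map that equals $\nabla f_i$ almost everywhere.
\end{assumption}

\subsection{Some Examples}

If $f_i$ is regular or definable, $g_i$ can be any Borel selection of $\partial f_i$. For a ReLU network it can be the output of backpropagation~\cite{BP}. Assumption~\ref{as:f} also covers expectations of Lipschitz losses, and functions for which the chain rule is false.

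A network adds a second difficulty. For $f_1(\theta)=\theta+2|\theta|$ and $f_2(\theta)=\theta-2|\theta|$ we have $0\in\partial f_1(0)+\partial f_2(0)$, although $F'=1$. Agents on opposite sides of the origin produce an average gradient far from $F'$, however close to each other they are. Consensus alone therefore does not justify the sum rule.

\section{Preliminaries and Algorithm}

We study Algorithm~\ref{alg}. The Gaussian term may be part of the oracle error or may be added by the agents. The sequences $\gamma_k$ and $\sigma_k$ are positive and deterministic.

\begin{algorithm}[h]
\caption{Decentralized stochastic subgradient method}\label{alg}
\begin{algorithmic}
\STATE Choose $x_1^0=\dots=x_n^0\in\R^m$.
\FOR{$k=0,1,\dots$, each agent $i$}
\STATE Query $y_i^k$, draw a fresh independent $\xi_i^k\sim\cN(0,I_m)$, and set
\[
x_i^{k+1}=\sum_j w_{ij}x_j^k-\gamma_k\,(y_i^k+\sigma_k\xi_i^k).
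\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $d^k=\Pi x^k$ for the disagreement, and set
\[
\alpha_k=\gamma_k\sigma_k,\qquad \tau_k=\frac{\gamma_k\sigma_k^2}{2n},\qquad a_k^2=\frac{\alpha_k^2}{n}=2\gamma_k\tau_k,\qquad \kappa_k=\frac{nG^2}{2\sigma_k^2}.
\]
The number $\tau_k$ plays the role of a temperature for the mean iterate. The asymptotic results use the following schedules.

\begin{assumption}\label{as:step}
$\sum_k\gamma_k^2<\infty$ and $\tau_k\to0$. For large $k$, the sequence $\tau_k$ is nonincreasing, while $\sigma_k$ and $k\gamma_k$ are nondecreasing.
\end{assumption}

In particular, $\gamma_k$ is eventually nonincreasing and $\sum_k\gamma_k=\infty$. The convergence proof has four steps.
\begin{enumerate}
\item Given the mean iterate, the disagreement is close to a Gaussian vector in relative entropy.
\item Hence the conditional drift of the mean is close to a gradient field.
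\item The \emph{law} of the mean therefore dissipates a free energy, and the dissipation bounds $r_\delta$.
\item Applying this on successive blocks of iterations gives almost sure statements.
\end{enumerate}

Let $\phi_v$ be the density of $\cN(0,vI_m)$. For a density $p$, let $h(p)=-\int p\log p$ and $I(p)=\int\|\nabla p\|^2/p$. We use the following standard facts.

\emph{Relative entropy.} $\KL(\mu\|\nu)$ is convex, obeys the chain rule, and equals the supremum of $\int\varphi\,d\mu-\log\int e^\varphi d\nu$ over bounded $\varphi$. It dominates both $\frac12\|\mu-\nu\|_1^2$ and $\|\sqrt\mu-\sqrt\nu\|_2^2$.

\emph{Hypercontractivity}~\cite{Ne}. Let $U\sim\cN(0,S)$ and $\xi\sim\cN(0,I)$ be independent, with $\|S\|/(\|S\|+\alpha^2)\le\beta$. Then, for every bounded $\psi$,
\begin{equation}\label{eq:nelson}
\big\|\E[\psi(U+\alpha\xi)\mid U]\big\|_{L^{1+1/\beta}}\le\|\psi(U+\alpha\xi)\|_{L^2}.
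\end{equation}

\emph{Entropy chain rule}~\cite[Ch.~8 and 10]{AGS}. Let $q_t$ be a weakly continuous curve of densities with finite second moments and entropies. Suppose that $\partial_tq_t=\dv(q_tw_t)$ in distributions, and that $\int\|w_t\|^2q_t+I(q_t)$ is integrable in $t$. Then $h(q_t)$ is absolutely continuous, and for almost every $t$,
\begin{equation}\label{eq:chain}
\frac{d}{dt}h(q_t)=\int\langle\nabla q_t,w_t\rangle .
\end{equation}

\emph{Robbins--Siegmund lemma}~\cite{RS}. Suppose that nonnegative adapted sequences satisfy $\E[Z_{k+1}\mid\cF_k]\le(1+A_k)Z_k+B_k$, with $\sum_k(A_k+B_k)<\infty$ almost surely. Then $Z_k$ converges almost surely to a finite limit.

\section{Convergence Analysis}

Assumptions~\ref{as:W} and~\ref{as:f} hold throughout this section. The symbol $\lesssim$ hides factors that depend only on $n$ and $\beta$. In Lemmas~\ref{lem:cons}--\ref{lem:gold} and Theorem~\ref{th:descent}, the initial vector $x^0$ is deterministic but need not be in consensus, and we suppose that for all $k\ge0$,
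\begin{equation}\label{eq:H}
G\le\sigma_k\le\sigma_{k+1},\qquad \tau_{k+1}\le\tau_k,\qquad \eta_k:=1-\frac{\gamma_{k+1}^2}{\gamma_k^2}\le\min\Big\{1-\beta,\frac{G}{\sigma_k}\Big\}.
\end{equation}
Then $\gamma_k$ and $\alpha_k$ are nonincreasing, and $\alpha_{k+1}^2\ge(1-\eta_k)\alpha_k^2\ge\beta\alpha_k^2$.

Condition~\eqref{eq:H} holds for constant parameters with $\sigma\ge G$. Under Assumption~\ref{as:step} with $\sigma_k\to\infty$, it holds from some index on, since $\eta_k\le2/k$ and $\sigma_k^2=O(k)$.

\subsection{Consensus}

The update gives
\begin{equation}\label{eq:cons}
\|d^{k+1}\|\le\beta\|d^k\|+\gamma_k\sqrt n\,G+\alpha_k\|\xi^k\|.
\end{equation}
Under Assumption~\ref{as:step} we have $\alpha_{k+1}/\alpha_k\to1$ and $\gamma_k=O(\alpha_k)$. Hence $\|d^k\|/\alpha_k$ has uniformly sub-Gaussian tails, and in particular $\E\|d^k\|^2=O(\alpha_k^2)$.

We also need the law of the disagreement. Without gradients, and from consensus, it would be $\nu_k=\cN(0,\Sigma_k\otimes I_m)$, where
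\[
\Sigma_0=0,\qquad \Sigma_{k+1}=W\Sigma_kW^T+\alpha_k^2\Pi .
\]
For $k\ge1$ define $D_k=\E\,\KL\big(\law(d^k\mid\bar x^k)\,\|\,\nu_k\big)$.

\begin{lemma}\label{lem:cons}
We have $D_1\le\|d^0\|^2/\alpha_0^2+2\kappa_0$, and $D_{k+1}\le\frac{2\beta}{1+\beta}D_k+2\kappa_k$ for $k\ge1$.
\end{lemma}

\begin{proof}
Let $Z=x^{k+1}-\one\otimes\bar x^k=Wd^k-\gamma_ky^k-\alpha_k\xi^k$. Let $\nu'$ be the centered Gaussian law with covariance $(W\Sigma_kW^T+\alpha_k^2I)\otimes I_m$. Under $\nu'$ the mean and the disagreement are independent, and the disagreement has law $\nu_{k+1}$. Convexity and the chain rule give
\[
D_{k+1}\le\E\,\KL\big(\law(d^{k+1}\mid\bar x^k,\bar x^{k+1})\,\|\,\nu_{k+1}\big)\le\E\,\KL\big(\law(Z\mid\bar x^k)\,\|\,\nu'\big).
\]
For $k=0$ the right side is at most $\E\|Wd^0-\gamma_0y^0\|^2/(2\alpha_0^2)$. This proves the first claim.

Let $k\ge1$. Take a bounded $\varphi$ with $\int e^\varphi d\nu'=1$, and put $Q(d)=\E e^{\varphi(Wd+\alpha_k\xi)/2}$ and $q=1+1/\beta$. Since
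\[
\|W\Sigma_kW^T\|\le\sum_{l=1}^k\beta^{2l}\alpha_{k-l}^2\le\frac{\beta\alpha_k^2}{1-\beta},
\]
inequality~\eqref{eq:nelson} gives $\int Q^q\,d\nu_k\le1$. Apply the variational formula twice, first to the Gaussian shift by $\gamma_ky^k$ and then to the law of $d^k$:
\[
\tfrac12\E[\varphi(Z)\mid x^k,y^k]\le\log Q(d^k)+\kappa_k,\qquad
q\,\E[\log Q(d^k)\mid\bar x^k]\le\KL\big(\law(d^k\mid\bar x^k)\,\|\,\nu_k\big).
\]
Combine these, take the supremum over $\varphi$ for each value of $\bar x^k$, and take expectations.
\end{proof}

\subsection{The Law of the Mean Iterate}

Let $B$ be a standard Brownian motion with $B_{k+1}-B_k=-\sqrt n\,\bar\xi^k$, whose bridges are independent of the algorithm. For $t=k+s$ with $s\in[0,1)$, set
\[
X_t=\bar x^k-s\gamma_k\bar y^k+a_k(B_t-B_k).
\]
This process interpolates the mean iterates continuously. For $t>0$, let $p_t$ be its density and let $h_t=h(p_t)$, which is finite. With $b_t(\theta)=\E[\bar y^k\mid X_t=\theta]$, It\^o's formula gives
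\begin{equation}\label{eq:FP}
\partial_tp_t=\gamma_k\dv(p_tb_t+\tau_k\nabla p_t),\qquad k<t<k+1.
\end{equation}
We compare $b_t$ with the gradient of
\[
F_t=\frac1n\sum_i f_i*\phi_{v_i(t)},\qquad v_i(k+s)=(\Sigma_k)_{ii}+sa_k^2\lesssim\alpha_k^2 .
\]
The errors are measured by
\[
\cE_k=D_k+h_{k+1}-h_k+2\kappa_k,\qquad k\ge1 .
\]
The entropy increments telescope, so $\cE_k$ is of order $\kappa_k$ on average.

\begin{lemma}\label{lem:back}
For $k\ge1$ we have $\cE_k\ge\kappa_k$, and
\begin{align}
\int\|b_t-\nabla F_t\|^2p_t&\le2G^2\cE_k, && k<t<k+1,\label{eq:drift}\\
\|\sqrt{p_t}-\sqrt{p_k}\|_2^2&\le8\cE_k, && k\le t\le k+1,\label{eq:hell}\\
a_k^2\int_k^{k+1}I(p_t)\,dt&\le4\cE_k.\label{eq:fisher}
\end{align}
\end{lemma}

\begin{proof}
Let $k\le t<t'\le k+1$. The joint law of $(X_t,X_{t'})$ has relative entropy at most $(t'-t)\kappa_k$ with respect to $p_t(\theta)\phi_{(t'-t)a_k^2}(\theta'-\theta)$. Replacing the factor $p_t(\theta)$ by $p_{t'}(\theta')$ gives another probability density, and adds $h_{t'}-h_t$ to the relative entropy. Since the result is nonnegative,
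\begin{equation}\label{eq:mono}
t\mapsto h_t+t\kappa_k\ \text{ is nondecreasing on }[k,k+1].
\end{equation}
In particular $\cE_k\ge\kappa_k$.

Fix $t=k+s$ with $0<s\le1$, and let $P$ be the law of $(X_t,x^k,y^k)$. Define a second law $P'$ by sampling backwards. Draw $X_t$ from $p_t$. Draw $\bar x^k$ from $\cN(X_t,sa_k^2I)$ and, independently, $d^k$ from $\nu_k$. Finally, draw $y^k$ from its true conditional law given $x^k$. Taking the ratio of the densities and using~\eqref{eq:mono},
\begin{equation}\label{eq:key}
\KL(P\|P')=h_t-h_k+D_k+\frac{s\gamma_k^2\,\E\|\bar y^k\|^2}{2a_k^2}\le\cE_k .
\end{equation}

Let $s<1$. Under $P'$, given $X_t$, the vector $x_i^k$ has law $\cN(X_t,v_i(t)I)$. As $g_i=\nabla f_i$ almost everywhere, the conditional mean of $\bar y^k$ under $P'$ is $\nabla F_t(X_t)$. The marginal of $X_t$ is the same under both laws. Pinsker's inequality, applied conditionally on $X_t$, now gives~\eqref{eq:drift}.

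The law of $(\bar x^k,X_t)$ is within relative entropy $\cE_k$ of both $p_k(\theta)\phi_{sa_k^2}(\theta'-\theta)$ and $p_t(\theta')\phi_{sa_k^2}(\theta'-\theta)$. The triangle inequality for square roots of densities gives
\[
2-2\langle\sqrt{p_k},\,\phi_{sa_k^2}*\sqrt{p_t}\rangle\le4\cE_k .
\]
Gaussian convolution is a positive semidefinite contraction of $L^2$. By polarization, the inner product is at most
\[
\tfrac14\|\sqrt{p_k}+\sqrt{p_t}\|_2^2=1-\tfrac14\|\sqrt{p_k}-\sqrt{p_t}\|_2^2 .
\]
This proves~\eqref{eq:hell}.

For $t\in(k,k+1)$ the density $p_t$ is a nondegenerate Gaussian mixture, so~\eqref{eq:chain} applies to~\eqref{eq:FP}. It yields
\[
\dot h_t\ge\tfrac12a_k^2I(p_t)-\gamma_kG\sqrt{I(p_t)}\ge\tfrac14a_k^2I(p_t)-2\kappa_k .
\]
Integrate over $[k+s,k+1]$, use $h_{k+s}\ge h_k-s\kappa_k$, and let $s\downarrow0$. This gives~\eqref{eq:fisher}.
\end{proof}

The potential $F_t$ oscillates within each iteration. We remove this oscillation by averaging over one iteration. For $t\in[k,k+1)$ and $k\ge1$, put
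\[
q_t=\int_t^{t+1}p_u\,du,\qquad \hat F_t=\int_t^{t+1}F_u\,du,\qquad S_t=\nabla\hat F_t+\tau_k\nabla\log q_t .
\]
By~\eqref{eq:fisher} and the convexity of $I$,
\begin{equation}\label{eq:Iq}
\alpha_k^2I(q_t)\lesssim\cE_k+\cE_{k+1}.
\end{equation}

\begin{lemma}\label{lem:flow}
For $t\in(k,k+1)$ we have $\partial_tq_t=\gamma_k\dv\big(q_t(S_t+R_t)\big)$, where
\[
\int\|R_t\|^2q_t\lesssim G^2(\cE_k+\cE_{k+1}).
\]
\end{lemma}

\begin{proof}
Integrating~\eqref{eq:FP} over $[t,t+1]$ gives the equation, with
\begin{align*}
q_tR_t={}&\int_t^{t+1}p_u(b_u-\nabla F_u)\,du+\int_t^{t+1}(p_u-q_t)\nabla F_u\,du\\
&-\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)\int_{k+1}^{t+1}p_ub_u\,du-\Big(1-\frac{a_{k+1}^2}{a_k^2}\Big)\tau_k\int_{k+1}^{t+1}\nabla p_u\,du .
\end{align*}
We bound the integral of $\|\cdot\|^2/q_t$ for each of the four terms. For any vector fields $w_u$, Cauchy--Schwarz gives $\|\int p_uw_u\,du\|^2\le q_t\int p_u\|w_u\|^2du$. The first term is thus covered by~\eqref{eq:drift}. The third contributes at most $\eta_k^2G^2\lesssim G^2\kappa_k$. By~\eqref{eq:fisher} and~\eqref{eq:H}, the fourth contributes at most
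\[
4\eta_k^2\tau_k^2\,\cE_{k+1}/a_{k+1}^2\lesssim\eta_k^2\sigma_k^2\,\cE_{k+1}\le G^2\cE_{k+1}.
\]
For the second term, with $u$ and $u'$ ranging over $[t,t+1]$,
\[
\Big(\int|p_u-q_t|\,du\Big)^2\le\Big(\iint|p_u-p_{u'}|\,du\,du'\Big)^2\le4q_t\iint(\sqrt{p_u}-\sqrt{p_{u'}})^2\,du\,du' .
\]
It remains to use $\|\nabla F_u\|\le G$, the bound~\eqref{eq:hell} and the triangle inequality.
\end{proof}

\subsection{Convergence}

The next lemma shows that $S_t$ controls the Goldstein residual of $F$ itself. This is the step that restores the sum rule.

\begin{lemma}\label{lem:gold}
For $k\ge1$, $t\in[k,k+1)$ and $\delta>0$,
\[
\E\,r_\delta(\bar x^k)^2\lesssim\int\|S_t\|^2q_t+G^2(\cE_k+\cE_{k+1})+\frac{m^2\tau_k^2}{\delta^2}.
\]
\end{lemma}

\begin{proof}
Let $Y=X_{t+U}$, where $U$ is independent and uniform on $[0,1]$. Then $Y$ has density $q_t$. Let $\zeta$ be independent of everything else, with density $\varrho(\theta)$ proportional to $(1-16\|\theta\|^2/\delta^2)_+^2$. A beta integral gives $I(\varrho)=32m(m+4)/\delta^2$.

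Put $Z=Y+\zeta$ and $g=\E[\nabla F(Y)\mid Z]$. Since $\|\zeta\|\le\delta/4$, we have $g\in\partial_{\delta/4}F(Z)$. Hence $r_\delta(\bar x^k)\le\|g\|$ whenever $\|Y-\bar x^k\|\le\delta/2$. Also $r_\delta\le G$ and $\E\|Y-\bar x^k\|^2\lesssim m\alpha_k^2$. Therefore
\[
\E\,r_\delta(\bar x^k)^2\lesssim\E\|g\|^2+mG^2\alpha_k^2/\delta^2 .
\]
Now write
\[
g=\E[S_t(Y)\mid Z]-\tau_k\E[\nabla\log q_t(Y)\mid Z]+\E[\nabla F(Y)-\nabla\hat F_t(Y)\mid Z].
\]
The first term has second moment at most $\int\|S_t\|^2q_t$. Integration by parts gives $\E[\nabla\log q_t(Y)\mid Z]=\E[\nabla\log\varrho(\zeta)\mid Z]$. So the second term has second moment at most $\tau_k^2I(\varrho)$.

For the third term, let $\pi_z(\theta)\propto q_t(\theta)\varrho(z-\theta)$ be the density of $Y$ given $Z=z$. For every $v>0$,
\[
\Big\|\int(\nabla f_i-\nabla f_i*\phi_v)\,\pi_z\Big\|\le G\|\pi_z-\pi_z*\phi_v\|_1\le G\sqrt v\,\|\nabla\pi_z\|_1 .
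\]
The last step averages $\|\pi_z-\pi_z(\cdot-w)\|_1\le\int|\langle w,\nabla\pi_z\rangle|$ over $w\sim\phi_v$. Moreover $\E\|\nabla\pi_Z\|_1^2\le2I(q_t)+2I(\varrho)$. Since $\nabla F=\frac1n\sum_i\nabla f_i$ almost everywhere, the third term has second moment $\lesssim G^2\alpha_k^2(I(q_t)+I(\varrho))$. We conclude by~\eqref{eq:Iq} and $G\alpha_k\lesssim\tau_k$.
\end{proof}

\begin{theorem}[Descent inequality]\label{th:descent}
Suppose that Assumptions~\ref{as:W} and~\ref{as:f} and condition~\eqref{eq:H} hold. There are $c,C>0$, depending only on $n$ and $\beta$, such that for all $K\ge1$ and $\delta>0$,
\begin{align*}
\E F(\bar x^K)+c\sum_{k<K}\gamma_k\E\,r_\delta(\bar x^k)^2\le F(\bar x^0)&+C\tau_0\Big(m\log(K+1)+\frac{\|d^0\|^2}{\alpha_0^2}\Big)\\
&+C\sum_{k<K}\gamma_k\Big(\frac{G^4}{\sigma_k^2}+\frac{m^2\tau_k^2}{\delta^2}\Big).
\end{align*}
\end{theorem}

\begin{proof}
\emph{The entropy terms.} For $t\le K+1$ we have $\E\|X_t-\bar x^0\|^2\le4nm(K+1)^2a_0^2$. Gaussians maximize entropy for a given second moment. Thus $h_t$ for $t\le K+1$, and $h(q_t)$ for $t\le K$, are at most
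\[
h^*=\tfrac m2\log\big(8\pi en(K+1)^2a_0^2\big).
\]
On the other hand $h_1\ge\frac m2\log(2\pi ea_0^2)$, and $h(q_1)\ge h_1-\kappa_1$ by concavity and~\eqref{eq:mono}. So $h^*-h_1$ and $h^*-h(q_1)$ are both $\lesssim m\log(K+1)$.

Summation by parts gives $\sum_{k=1}^K\gamma_k(h_{k+1}-h_k)\le\gamma_1(h^*-h_1)$. Together with Lemma~\ref{lem:cons} and the monotonicity of $\gamma_k$ and $\kappa_k$, this yields
\begin{equation}\label{eq:sumE}
\sum_{k=1}^K\gamma_k\cE_k\lesssim\gamma_0\Big(m\log(K+1)+\frac{\|d^0\|^2}{\alpha_0^2}\Big)+\sum_{k<K}\gamma_k\kappa_k .
\end{equation}

\emph{The variation of the potential.} Set $\alpha_l=0$ for $l<0$. Let $c_{il}\le\beta^l$ be the norm of row $i$ of $W^l\Pi$. Then $\sqrt{v_i(k+s)}$ is the Euclidean norm of the sequence with entries $\sqrt s\,a_k$ and $c_{il}\alpha_{k-1-l}$, $l\ge0$. Since $(\alpha_l)_{l\in\mathbb Z}$ has total variation at most $2\alpha_0$,
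\[
\sum_{k\ge1}\big|\sqrt{v_i(k+1+s)}-\sqrt{v_i(k+s)}\big|\lesssim\alpha_0 .
\]
We also have $|f_i*\phi_v-f_i*\phi_{v'}|\le G\sqrt m\,|\sqrt v-\sqrt{v'}|$ and $\partial_t\hat F_t=F_{t+1}-F_t$. Therefore
\begin{equation}\label{eq:var}
\int_1^K\|\partial_t\hat F_t\|_\infty\,dt\lesssim G\sqrt m\,\alpha_0\lesssim m\tau_0 .
\end{equation}

\emph{The free energy.} For $1\le t\le K$ define
\[
\Lambda_t=\int\hat F_t\,q_t+\tau_{\lfloor t\rfloor}\big(h^*-h(q_t)\big).
\]
Its jumps at the integers are nonpositive. By~\eqref{eq:Iq} and Lemma~\ref{lem:flow}, the chain rule~\eqref{eq:chain} applies to $q_t$. For almost every $t\in(k,k+1)$,
\begin{align*}
\dot\Lambda_t&=\int(\partial_t\hat F_t)\,q_t-\gamma_k\int\langle S_t,S_t+R_t\rangle q_t\\
&\le\|\partial_t\hat F_t\|_\infty-\frac{\gamma_k}2\int\|S_t\|^2q_t+\frac{\gamma_k}2\int\|R_t\|^2q_t .
\end{align*}
The Lipschitz property and the entropy bounds give
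\[
\E F(\bar x^K)-\Lambda_K\lesssim m\tau_0,\qquad \Lambda_1-F(\bar x^0)\lesssim m\tau_0\log(K+1).
\]
Integrate over $[1,K]$ and insert Lemmas~\ref{lem:flow} and~\ref{lem:gold}. Bound the errors by~\eqref{eq:sumE} and~\eqref{eq:var}, using $\gamma_k\le2\gamma_{k+1}$ and $G^2\gamma_0\lesssim\tau_0$. The last inequality also covers the term $k=0$ on the left side of the claim.
\end{proof}

\begin{corollary}\label{cor:rate}
Run Algorithm~\ref{alg} with constant $\gamma$ and $\sigma$, and let $\Delta=F(\bar x^0)-\inf F$. Then
\begin{equation}\label{eq:rate}
\frac1K\sum_{k<K}\E\,r_\delta(\bar x^k)^2\lesssim\frac{\Delta}{\gamma K}+\frac{m\sigma^2\log(K+1)}{K}+\frac{m^2\gamma^2\sigma^4}{\delta^2}+\frac{G^4}{\sigma^2}.
\end{equation}
For $\epsilon\le G$, suitable choices $\sigma\asymp G^2/\epsilon$ and $\gamma\asymp\delta\epsilon^3/(mG^4)$ make the left side at most $\epsilon^2$ after $K=\tilde O\big(mG^4\epsilon^{-4}(1+\Delta/(\delta\epsilon))\big)$ iterations.
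\end{corollary}

\begin{proof}
For $\sigma\ge G$ this is Theorem~\ref{th:descent}. For $\sigma<G$ it follows from $r_\delta\le G$.
\end{proof}

\subsection{Properties of Limit Points}

\begin{theorem}\label{th:limit}
Suppose that Assumptions~\ref{as:W}--\ref{as:step} hold and that $\sigma_k\to\infty$.
\begin{enumerate}
\item For every $\delta>0$,
\[
\frac{\sum_{k<K}\gamma_k\E\,r_\delta(\bar x^k)^2}{\sum_{k<K}\gamma_k}\to0 .
\]
Almost surely, if $(\bar x^k)$ is bounded then it has a critical limit point.
\item Suppose in addition that
\begin{equation}\label{eq:sums}
\sum_k\frac{\gamma_k}{\sigma_k^2}<\infty,\qquad\sum_k\gamma_k^2\sigma_k^2\log(k+2)<\infty .
\end{equation}
Then, almost surely, $d^k\to0$, the values $F(\bar x^k)$ converge, and every limit point of every agent's iterates is critical for $F$. If $F$ is coercive, the iterates are bounded.
\end{enumerate}
\end{theorem}

Both parts apply to $\gamma_k=1/(k+1)$ with $\sigma_k=\log(k+2)$. They also apply to $\gamma_k=(k+1)^{-a}$ with $2/3<a\le1$ and $\sigma_k=(k+1)^{1/6}$.

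\begin{proof}
1) Apply Theorem~\ref{th:descent} from a large index $k_0$, conditionally on $\cF_{k_0}$. Recall that $\E\|d^{k_0}\|^2=O(\alpha_{k_0}^2)$. Since $k\gamma_k$ is eventually nondecreasing, $\log K=O(\sum_{k<K}\gamma_k)$. The upper limit of the ratio is therefore $O(\tau_{k_0}+\sigma_{k_0}^{-2})$, which vanishes as $k_0\to\infty$.

By Fatou's lemma, $\liminf_k r_{1/l}(\bar x^k)=0$ almost surely for every integer $l\ge1$. Choose $k_l\to\infty$ with $r_{1/l}(\bar x^{k_l})\le1/l$. Every limit point of this subsequence is critical.

2) We have $\sum_k\alpha_k^2<\infty$. Hence, almost surely, $d^k\to0$ and the series $\sum_k\alpha_k\bar\xi^k$ converges. As $k\to\infty$, uniformly in $l\ge k$,
\begin{equation}\label{eq:speed}
\|\bar x^l-\bar x^k\|\le G\sum_{k\le i<l}\gamma_i+o(1).
\end{equation}
Fix $T,\delta>0$ and a large $k_0$. Let $k_{j+1}$ be the first index with $\sum_{k_j\le k<k_{j+1}}\gamma_k\ge T$. Then $k_{j+1}=O(k_j)$. Applied to each block, Theorem~\ref{th:descent} gives
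\[
\E\Big[F(\bar x^{k_{j+1}})+c\sum_{k_j\le k<k_{j+1}}\gamma_kr_\delta(\bar x^k)^2\;\Big|\;\cF_{k_j}\Big]\le F(\bar x^{k_j})+\varepsilon_j,
\]
where $\varepsilon_j\ge0$ is $\cF_{k_j}$-measurable and
\[
\E\varepsilon_j=O\Big(\tau_{k_j}\log k_j+\sum_{k_j\le k<k_{j+1}}\gamma_k(\sigma_k^{-2}+\tau_k^2)\Big).
\]
By monotonicity, $\tau_{k_j}\log k_j=O(\sum_{k_{j-1}\le k<k_j}\gamma_k\tau_k\log k)$. So~\eqref{eq:sums} implies $\sum_j\E\varepsilon_j<\infty$.

The Robbins--Siegmund lemma shows that $F(\bar x^{k_j})$ converges almost surely. By~\eqref{eq:speed}, the upper and lower limits of $F(\bar x^k)$ differ by at most $2G^2T$. Taking $T=1,\frac12,\frac13,\dots$ proves that $F(\bar x^k)$ converges. For coercive $F$ this implies boundedness.

Taking expectations and summing over the blocks gives $\sum_k\gamma_kr_\delta(\bar x^k)^2<\infty$ almost surely, for all rational $\delta>0$. Suppose that a limit point $\theta$ is not critical. Then some such $r_\delta$ is bounded away from zero on a ball of radius $R$ around $\theta$. By~\eqref{eq:speed}, each late visit to the ball of radius $R/2$ begins a stay in the larger ball whose stepsizes sum to at least $R/(4G)$. There are infinitely many such visits, so the series diverges. This is a contradiction.
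\end{proof}

\section{Counterexamples}

\subsection{Failure at Every Finite Variance}

\begin{theorem}\label{th:fail}
Let $W$ satisfy Assumption~\ref{as:W}, and let $G,\sigma\in(0,\infty)$. There are $G$-Lipschitz functions $f_i:\R^2\to\R$, differentiable everywhere and $C^\infty$ off the unit circle, such that $F$ is coercive and the origin is its only critical point. With $y_i^k=\nabla f_i(x_i^k)$, the following hold for every schedule that satisfies Assumption~\ref{as:step} with $\sigma_k\to\sigma$.
\begin{enumerate}
\item Almost surely, the iterates are bounded and reach consensus.
\item From any state with $\|\bar x^{k_0}\|\ge2$ and $\|d^{k_0}\|\le\gamma_{k_0}$, the probability that $\|\bar x^k\|>1$ for all $k\ge k_0$ tends to one, uniformly, as $k_0\to\infty$.
\end{enumerate}
In particular, from every initialization, with positive probability no limit point is critical. The functions can be chosen to satisfy either of the following:
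\begin{itemize}
\item[(a)] $f_1=\dots=f_n$;
\item[(b)] $F(\theta)=\epsilon\sqrt{1+\|\theta\|^2}$ for some $\epsilon>0$, provided that $n\ge2$.
\end{itemize}
\end{theorem}

The idea is that an oscillation much finer than the stepsize acts on noisy iterates as additional noise. We make its amplitude periodic and out of phase with a periodic force, which produces a net drift. A thin ring carrying this pattern is a barrier for one range of stepsizes. As the stepsize decreases, the next ring takes over.

We begin with a one-dimensional model. Let $M=\sum_{l\ge0}W^l\Pi$, so that $M(I-W)=\Pi$ and $\one^TM=0$. Fix $u>0$ with $3\sqrt{2n}\,u\le G/4$. For a small $\rho>0$, define
\[
\begin{array}{llll}
\text{(a)} & e=\one, & P_i(s)=-\rho\sin2s, & \mu=1;\\[2pt]
\text{(b)} & e\perp\one,\ \|e\|^2=n,\quad & P_i(s)=ue_i\sin s,\quad & \mu=u^2\langle e,Me\rangle/(2n).
\end{array}
\]
In case (b) we have $\mu>0$, because $\langle e,Me\rangle=\langle(I-W)Me,Me\rangle\ge(1-\beta)\|Me\|^2$. For $z\in\R^n$ consider the random step
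\begin{equation}\label{eq:model}
z^+=Wz-\rho Y,\qquad Y_i=P_i(z_i)+ue_i(1-\sin2z_i)\cos\vartheta_i+\sigma\zeta_i/\sqrt2 .
\end{equation}
Here the $\vartheta_i$ are uniform on $[0,2\pi]$, the $\zeta_i$ are standard Gaussian, and all are independent.

\begin{lemma}\label{lem:ratchet}
For every small enough $\rho$ there are $c_0>0$ and a smooth $V:\R^n\to\R$ such that
\[
\E V(z^+)-V(z)\ge c_0(1+\|\Pi z\|^2)\quad\text{for all }z.
\]
The function $V(z)-\bar z$ is invariant under $z\mapsto z+2\pi\one$ and is $O(1+\|\Pi z\|^2)$. Moreover $\|\nabla V(z)\|=O(1+\|\Pi z\|)$.
\end{lemma}

\begin{proof}
Set
\[
A(s)=\frac{\sigma^2+u^2(1-\sin2s)^2}{2n},\qquad Q(s)=\int_0^s\frac{2\mu\sin2s'}{A(s')}\,ds' .
\]
Since $A$ is a strictly decreasing function of $\sin2s$, we have $Q(2\pi)>0$. Thus
\[
v'(s)=2J\int_{-\infty}^s\frac{e^{Q(s')-Q(s)}}{A(s')}\,ds'
\]
is finite, smooth and $2\pi$-periodic. Choose $J>0$ so that it has mean one, and let $v$ be a primitive. Then
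\begin{equation}\label{eq:ode}
\tfrac12A(s)v''(s)+\mu\sin(2s)\,v'(s)=J .
\end{equation}
With $d=\Pi z$ and a constant $C_1$ to be chosen, define
\[
V(z)=v(\bar z)-\frac{\rho u}{n}\,v'(\bar z)\cos\bar z\,\langle e,Md\rangle-C_1\rho\|d\|^2 .
\]
The periodicity and growth claims are clear. We compute the expected increments of the three terms, evaluating $v'$, $v''$ and $A$ at $\bar z$. Write $\mathcal R$ for any quantity that is $O(\rho^3+\rho\|d\|^2)$ uniformly in $z$. This includes $\rho^2\|d\|$.

We have $\E\bar Y^2=A+O(\rho+\|d\|)$. Up to $O(\|d\|^2)$, the mean $\E\bar Y$ equals $-\rho\sin2\bar z$ in case (a) and $\frac un\cos\bar z\,\langle e,d\rangle$ in case (b). By Taylor's formula, the first term contributes
\[
-\rho v'\,\E\bar Y+\tfrac12\rho^2Av''+\mathcal R .
\]
The second term vanishes in case (a). In case (b),
\[
\E d^+-d=(W-I)d-\rho u\sin\bar z\;e+O(\rho\|d\|),
\]
so the second term contributes
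\[
\frac{\rho u}{n}\,v'\cos\bar z\,\langle e,d\rangle+\rho^2\mu\sin(2\bar z)\,v'+\mathcal R .
\]
In both cases, \eqref{eq:ode} shows that the first two terms together contribute $\rho^2J+\mathcal R$.

Finally, $\E\|d^+\|^2\le\beta\|d\|^2+O(\rho^2)$. Choosing $C_1$ large and then $\rho$ small gives $\E V(z^+)-V(z)\ge\rho^2J/2+\rho\|d\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
\emph{Step 1: the functions.} Fix $\rho\le G/6$ as in Lemma~\ref{lem:ratchet}. In polar coordinates $(r,\varphi)$, let
\[
\Phi=\log r+\varphi,\qquad\Psi=\log r-\varphi .
\]
These functions are defined modulo $2\pi$. Their gradients are orthogonal and have length $\sqrt2/r$.

Let $\mathcal A_j$ be the ring $1/(j+1)<\log r<1/j$, divided into five parts of equal width in $\log r$. Let $\chi_j$ be a smooth radial cutoff with values in $[0,1]$ and support in $\mathcal A_j$. We take it equal to one on the middle three parts, with $\|\nabla\chi_j\|=O(j^2)$. For $j\ge3$, the functions
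\[
H_{ij}(s)=\int_0^s\big[P_i(s')+ue_i(1-\sin2s')\cos js'\big]\,ds'
\]
are $2\pi$-periodic and uniformly bounded. With $F_0(\theta)=\epsilon\sqrt{1+\|\theta\|^2}$, define
\[
f_i=F_0+\sum_{j\ge j_0}j^{-3}\,\chi_j\,H_{ij}(j^3\Phi).
\]
The constant $\epsilon\le G/4$ is fixed in Step~3, and $j_0\ge3$ is then taken large. Properties (a) and (b) hold by construction.

The $j$th summand has size $O(j^{-3})$ and is supported at distance of order $1/j$ from the unit circle. So $f_i$ is differentiable on the circle, with gradient $\nabla F_0$ there, and is smooth elsewhere. On $\mathcal A_j$,
\[
\nabla f_i=\nabla F_0+\chi_jH_{ij}'(j^3\Phi)\nabla\Phi+O(1/j).
\]
For large $j_0$ this gives $\|\nabla f_i\|\le G$. It also gives $\langle\nabla F,\nabla\Psi\rangle\ge\epsilon/3$ for $1/2\le r\le2$, because $\langle\nabla F_0,\nabla\Psi\rangle=\epsilon/\sqrt{1+r^2}$. This inequality passes to limits and convex combinations. Hence the origin is the only critical point.

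\emph{Step 2: boundedness.} By~\eqref{eq:cons}, $\sum_k\|d^k\|^2<\infty$ almost surely. Let $\ell(\theta)=(\|\theta\|-3)_+^2$, which has a Lipschitz gradient. If $\|d^k\|\le1$, then $\langle\nabla\ell(\bar x^k),\nabla f_i(x_i^k)\rangle\ge0$ for all $i$, since $f_i=F_0$ for $r\ge2$. Therefore
\[
\E[\ell(\bar x^{k+1})\mid\cF_k]\le\ell(\bar x^k)+O\big(\|d^k\|^2(1+\ell(\bar x^k))+\gamma_k^2\big).
\]
The Robbins--Siegmund lemma proves claim 1.

\emph{Step 3: the drift in a ring.} Let \emph{epoch $j$} consist of the indices $k\ge k_0$ with $2\gamma_kj^3\le\rho<2\gamma_k(j+1)^3$. For large $k_0$ the epochs are consecutive intervals, and the number of the first nonempty one tends to infinity with $k_0$. Since $\sum_k\gamma_k^2<\infty$, epoch $j$ has $O(j^6)$ indices. Below, $o(1)$ refers to $j\to\infty$, uniformly over the epoch.

Suppose that $k-1$ and $k$ belong to epoch $j$. Let $E_k\in\cF_{k-1}$ be the event that $\bar x^{k-1}$ lies in the middle part of $\mathcal A_j$ and $\|d^{k-1}\|\le j^{-3}\log j$. Let $E_k'$ be its intersection with $\{\|\xi^{k-1}\|,\|\xi^k\|\le\log j\}$.

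On $E_k'$, all agents at times $k-1$, $k$ and $k+1$ lie in a ball of radius $O(j^{-3}\log j)$ on which $\chi_j=1$. Using one branch of $\varphi$ on this ball, put
\[
z_i^k=j^3\Phi(x_i^k),\qquad L_k=V(z^k)+\frac{j^3}n\sum_i\Psi(x_i^k),
\]
and define $z^{k+1}$ and $L_{k+1}$ in the same way. By Lemma~\ref{lem:ratchet}, $L_k$ does not depend on the branch, and
\begin{equation}\label{eq:L}
L_k=2j^3\log\|\bar x^k\|+O(\log^2j).
\end{equation}
Let $\Delta_k=1_{E_k'}(L_{k+1}-L_k)$, so that $|\Delta_k|=O(\log^2j)$. We claim that, for small $\epsilon$ and large $j$,
\begin{equation}\label{eq:push}
\E[\Delta_k\mid\cF_{k-1}]\ge c_0/2\quad\text{on }E_k .
\end{equation}

Expand $\Phi$ and $\Psi$ to first order on the ball. After multiplication by $j^3$, the remainders are $O(j^{-3}\log^2j)$. Moreover $2\gamma_kj^3\to\rho$, $\|\nabla\Phi\|^2\to2$ and $\sigma_k\to\sigma$. Thus $z^{k+1}$ arises from $z^k$ by the step~\eqref{eq:model} with $\vartheta=jz^k$, up to an error $O(\epsilon)+o(1)(1+\|\xi^k\|)$.

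Since $\nabla\Psi\perp\nabla\Phi$, the $\Psi$-term of $L_k$ changes by a centered Gaussian variable plus $O(\epsilon)+o(1)$. Let $\Gamma(z,\vartheta)$ be the average of $V(z^+)-V(z)$ over $\zeta$ alone. On $E_k\cap\{\|\xi^{k-1}\|\le\log j\}$ we obtain
\[
\E[\Delta_k\mid\cF_k]\ge\Gamma(z^k,jz^k)-(C\epsilon+o(1))(1+\|\Pi z^k\|^2).
\]
Here $C$ does not depend on $\epsilon$, $j_0$ or the schedule.

Next condition on $\cF_{k-1}$. The vector $x^k$ is Gaussian, and the derivative of the local diffeomorphism $(\Phi,\Psi)$ varies by $O(j^{-3}\log j)$ on the ball. So the law of $z^k$, restricted to $\|\xi^{k-1}\|\le\log j$, is within $o(1)$ in total variation of a Gaussian with covariance $\frac12\rho^2\sigma^2I$. It also has uniform Gaussian tails about the center of that Gaussian.

Partition $\R^n$ into cubes of side $2\pi/j$. On each cube, $jz$ covers the torus exactly once. Replacing the Gaussian density by its averages over the cubes changes it by $O(1/j)$ in $L^1$. Both $\Gamma$ and its gradient in $z$ are $O(1+\|\Pi z\|^2)$. We may therefore replace $jz^k$ by an independent uniform $\vartheta$. The cost is $o(1)$ times the conditional mean of $1+\|\Pi z^k\|^2$. Lemma~\ref{lem:ratchet} now gives~\eqref{eq:push}, provided that $C\epsilon\le c_0/4$.

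\emph{Step 4: no ring is crossed during its epoch.} Call epoch $j$ \emph{regular} if $\|\xi^k\|\le\log j$ and $\|d^k\|\le j^{-3}\log j$ at all its indices. By~\eqref{eq:cons}, regularity fails with probability $O(j^6e^{-c\log^2j})$. This bound is uniform over the states in claim 2.

Suppose that, in a regular epoch, the mean passes from the outer side of the middle part of $\mathcal A_j$ to its inner side. Its steps have length $O(j^{-3}\log j)$, while that part has width $1/(5j(j+1))$ in $\log r$. By~\eqref{eq:L}, there is an interval of $l\ge1$ indices on which every $E_k$ holds and $\sum\Delta_k\le-j/4$. By~\eqref{eq:push}, on this interval
\[
\sum\big(\Delta_k-\E[\Delta_k\mid\cF_{k-1}]\big)\le-j/4-c_0l/2 .
\]
The even terms of this sum are martingale differences, and so are the odd terms. For a fixed interval, Azuma's inequality bounds the probability of this event by
\[
2\exp\Big(-\frac{c(j+l)^2}{l\log^4j}\Big)\le2\exp\Big(-\frac{cj}{\log^4j}\Big).
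\]
There are $O(j^{12})$ intervals, so all the failure probabilities are summable in $j$.

With probability tending to one as $k_0\to\infty$, no failure ever occurs. In that case, a mean that begins epoch $j$ with $\log r\ge1/j$ keeps $\log r>1/(j+1)$ up to and including the first index of the next nonempty epoch. Claim 2 follows by induction. Finally, $x^{k_0}$ has a positive density for $k_0\ge1$, so the states in claim 2 are reached with positive probability.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $m\ge2$, $G>0$, a network satisfying Assumption~\ref{as:W} and a schedule satisfying Assumption~\ref{as:step}. The following are equivalent.
\begin{enumerate}
\item For every problem satisfying Assumption~\ref{as:f}, almost surely, if $(\bar x^k)$ is bounded then it has a critical limit point.
\item $\sigma_k\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:limit} gives one implication. If $\sigma_k\not\to\infty$, then $\sigma_k$ has a finite positive limit, and we apply Theorem~\ref{th:fail} with $G/2$. For $m>2$, add $\epsilon\sqrt{1+\|\theta'\|^2}$ in the remaining coordinates $\theta'$. These evolve independently and stay bounded, as in Step~2.
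\end{proof}

\subsection{Tightness of the Error Floor}

\begin{theorem}\label{th:floor}
Let $W\ne W^T$ satisfy Assumption~\ref{as:W}. There is $c>0$, depending only on $W$, with the following property. For all $\gamma,\delta>0$ and $\sigma\ge G/c$, there are a problem on $\R$ satisfying Assumption~\ref{as:f} and an initial point such that, with these constant parameters,
\[
\E\,r_\delta(\bar x^k)^2\ge c\,G^4/\sigma^2\quad\text{for all }k.
\]
Thus the last term of~\eqref{eq:rate} cannot be improved.
\end{theorem}

\begin{proof}
On $\one^\perp$ the matrix $M$ is the inverse of $I-W$, so $M\ne M^T$. Choose $e,e'\perp\one$ of norm $1/4$ with $\langle e',(M-M^T)e\rangle>0$. Put $\psi_i(s)=e_i\cos\omega s+e_i'\sin\omega s$, and consider first
\[
f_i(\theta)=G\epsilon\theta+G\int_0^\theta\psi_i\big(s/(\gamma\sigma)\big)\,ds,\qquad0<\epsilon\le1/2 .
\]
Let $\lambda=G/\sigma$, $z=x/(\gamma\sigma)$ and $\psi(z)=(\psi_i(z_i))_i$. With exact gradients the method reads
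\[
z^{k+1}=Wz^k-\lambda(\psi(z^k)+\epsilon\one)-\xi^k .
\]

Let $P$ be the transition operator for $\lambda=0$. After $l$ steps of $P$, each coordinate has variance at least $l/n$. Hence the series $\chi=\sum_{l\ge0}P^l\bar\psi$ converges uniformly, as do its derivatives, and $\bar\psi=\chi-P\chi$. Set $\Gamma=\langle\psi,P\nabla\chi\rangle$. For $\epsilon=O(\lambda)$, Taylor's formula gives
\[
\bar\psi(z^k)=\chi(z^k)-\E[\chi(z^{k+1})\mid z^k]-\lambda\Gamma(z^k)+O(\lambda^2).
\]
By the martingale law of large numbers, almost surely as $K\to\infty$,
\begin{equation}\label{eq:vel}
\frac{\bar z^K}{K}=\frac{\lambda^2}K\sum_{k<K}\Gamma(z^k)-\lambda\epsilon+O(\lambda^3)+o(1).
\end{equation}

The pair $(\bar z\bmod2\pi/\omega,\ \Pi z)$ is a Feller chain. By~\eqref{eq:cons}, its empirical measures are almost surely tight, and their limits are invariant laws. These laws are tight uniformly in $\lambda\le1$. As $\lambda\to0$, they converge to the unique invariant law of $P$, which is the product of the uniform law and a centered Gaussian with some covariance $\Sigma$. The mean of $\Gamma$ under this law is
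\[
\bar\Gamma=\frac\omega{2n}\sum_{l\ge0}\sum_{i,j}(W^l)_{ij}(e_i'e_j-e_ie_j')\,e^{-\omega^2V_{ij}(l)/2},
\]
where
\[
V_{ij}(l)=\mathrm{Var}(z_i^{l+1}-z_j^0)=\frac{l+1}n+\Sigma_{ii}+\Sigma_{jj}-2(W^{l+1}\Sigma)_{ij}.
\]
Write $W^l=\one\one^T/n+W^l\Pi$. By antisymmetry and $V_{ij}(l)-V_{ji}(l)=O(\beta^l)$, the first part contributes $O(\omega^2)$ to the sum. The contribution of the second tends to $\langle e',(M-M^T)e\rangle$ as $\omega\to0$. So we can fix $\omega$, depending only on $W$, with $\bar\Gamma>0$.

Take $\epsilon=\lambda\bar\Gamma/2$. For small $\lambda$, \eqref{eq:vel} and~\eqref{eq:cons} show that all agents tend to $+\infty$ almost surely. Translate the initial point by enough periods that, with probability at least $1/2$, all agents stay in $(\delta,\infty)$ forever.

Now replace the term $G\epsilon\theta$ by $G\epsilon|\theta|$, so that $F=G\epsilon|\theta|$ is bounded below. On the event above the run is unchanged, and $r_\delta(\bar x^k)=\bar\Gamma G^2/(2\sigma)$ for every $k$.
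\end{proof}

\section{Conclusion}

Avoiding the points of nondifferentiability does not make the stochastic subgradient method converge. At any finite variance it can fail on everywhere differentiable losses, with or without a network. Once the variance diverges, the same iteration finds Clarke critical points of the sum with no structure beyond Lipschitz continuity.

Some questions remain. The convergence proof uses isotropic Gaussian noise. The iteration count in Corollary~\ref{cor:rate} is larger than that of the specially designed methods in~\cite{CMO,CCGL,Wan}, and we do not claim that it is optimal for Algorithm~\ref{alg}. For symmetric weights, including $n=1$, we have not determined the exact order of the error floor.

\end{document}
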